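# Impossible Tuning by Induction: A Short Proof and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Luo, and Wei (2021) showed that one algorithm for the expert problem can have regret $O\big(\ln(dT)+\sqrt{\ln(dT)\sum_t(\ell_{t,i}-m_{t,i})^2}\big)$ against every expert $i$ at once, where $\ell_t$ is the loss vector and $m_t$ is an arbitrary prediction of it. We prove this bound from one scalar inequality and a short induction. The algorithm is optimistic exponential weights with individual learning rates and a constant offset in the exponent. The induction hypothesis is that the regret against any distribution is at most the current regularizer at that distribution. No corrected losses, truncated simplex, stability lemma, or grid of learning rates is needed. The same scalar inequality also gives a short proof of the theorem for the original algorithm with its original parameters.

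## 1 Introduction

The expert problem (Freund and Schapire, 1997) is a game with $d$ experts and $T$ rounds. In round $t$ the learner sees a prediction $m_t\in[-1,1]^d$, plays a distribution $w_t$ in the simplex $\Delta_d$, and then sees a loss vector $\ell_t\in[-1,1]^d$. Its regret against $u\in\Delta_d$ after $t$ rounds is $\mathrm{Reg}_t(u)=\sum_{s\le t}\langle w_s-u,\ell_s\rangle$.

With learning rate $\eta\le 1/2$, Prod (Cesa-Bianchi et al., 2007) has regret at most $\frac{\ln d}{\eta}+\eta\sum_t\ell_{t,i}^2$ against expert $i$. The best $\eta$ depends on $i$, and matching all the optimized bounds with one algorithm became known as "impossible tuning" (Gaillard et al., 2014). The main theorem of Chen et al. (2021) settles this, up to $\ln T$, by achieving

$$
\mathrm{Reg}_T(e_i)=O\Bigg(\ln(dT)+\sqrt{\ln(dT)\sum_{t=1}^T(\ell_{t,i}-m_{t,i})^2}\Bigg)\qquad\text{for all } i. \tag{1}
$$

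Their algorithm, MsMwC, is optimistic mirror descent on losses with a second-order correction, and their paper gives two routes to (1). The first uses decreasing learning rates on a truncated simplex. It cancels the cost of changing the rates against a negative term, which requires a multiplicative stability lemma proved by a case analysis of KKT conditions. The second runs a grid of fixed-rate copies under a master algorithm; the authors note that the two layers can be flattened by duplicating experts. These are the simplest earlier proofs of (1) that we know.

Our main contribution is a proof of (1) without this machinery (Section 2). We choose a regularizer $\psi_t$ whose value at $e_i$ is the desired bound, and prove by induction that $\mathrm{Reg}_t(u)\le\psi_t(u)$ for all $u\in\Delta_d$. The key is to charge the second-order cost of a round to the *comparator* $u$ instead of the learner's distribution $w_t$. The growth of $\psi_t(u)$ then pays for that cost coordinate by coordinate, and consecutive iterates are never compared.

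Chen et al. state their theorem for MsMwC specifically, so Section 3 also proves that exact statement. Table 1 compares the arguments. Neither of our proofs relies on an outside regret bound.

**Table 1:** Ingredients of the proofs of (1).

| | Chen et al., §2.1 | Chen et al., §3.1 | Section 2 | Section 3 (MsMwC) |
|---|---|---|---|---|
| Two sequences of iterates | yes | yes | **no** | yes |
| Corrected losses and a negative term | yes | yes | **no** | yes |
| Truncated simplex | yes | no | **no** | yes |
| Multiplicative stability lemma | yes | no | **no** | no |
| Grid of learning rates | no | yes | **no** | no |

**Notation.** The case $d=1$ is trivial, so let $d\ge2$ and $\Gamma=\ln(dT)>1/2$. We write $e_i$ for the $i$-th basis vector, $\mathbf 1$ for the all-one vector, and

$$
x_t=\ell_t-m_t,\qquad L_t=\sum_{s\le t}\ell_s,\qquad V_{t,i}=\sum_{s\le t}x_{s,i}^2 .
$$

Thus $|x_{t,i}|\le2$. For $a\ge0$ and $b>0$, let $f(a,b)=a\ln\frac ab-a+b$, with $0\ln0=0$. This is the Bregman divergence of the convex function $a\ln a$, so $f\ge0$.

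## 2 An Algorithm Without Corrected Losses

Throughout this section, the only assumption on losses and predictions is $|x_{t,i}|\le 2$.

> **Algorithm 1: Exponential weights with an offset**
>
> **Define** $\sigma_{t,i}=\sqrt{16+3V_{t,i}/\Gamma}$ for $t\ge0$.
>
> **For** $t=1,\dots,T$, receive $m_t$ and play
> $$w_{t,i}=\exp\left(\frac{\lambda_t-L_{t-1,i}-m_{t,i}}{\sigma_{t-1,i}}-2\Gamma\right),$$
> where $\lambda_t\in\mathbb R$ is chosen so that $\sum_i w_{t,i}=1$.

As a function of $\lambda_t$, the sum of the weights increases continuously from $0$ to $\infty$. Hence $\lambda_t$ exists, is unique, and can be found by a line search.

The components are familiar. Individual learning rates $1/\sigma_{t-1,i}$ with this normalization come from Bubeck et al. (2017). The use of $m_t$ is that of optimistic follow-the-regularized-leader (FTRL) (Rakhlin and Sridharan, 2013), and the rates agree with those of Chen et al. (2021) up to constants. What makes the proof work is the offset $-2\Gamma$, which corresponds to the regularizer

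$$
\psi_t(u)=\sum_{i=1}^d\sigma_{t,i}\,\phi(u_i),\qquad\text{where}\quad \phi(a)=f(a,e^{-\Gamma})+\Gamma a\ \ge\ \Gamma a .
$$

We need one scalar fact, a form of the inequality behind Prod (Cesa-Bianchi et al., 2007).

**Lemma 1.** *If $a\ge0$, $b>0$, $\sigma>0$, and $x\le\sigma/2$, then*

$$
(b-a)x-\sigma f(a,b)\le \frac{a\,x^2}{\sigma}.
$$

*Proof.* The function $\ln(1-y)+y+y^2$ vanishes at $0$ and has derivative $y(1-2y)/(1-y)$, so it is nonnegative for $y\le1/2$. With $y=x/\sigma$,

$$
0\le f\big(a,b(1-y)\big)=f(a,b)-a\ln(1-y)-by\le f(a,b)+(a-b)y+ay^2 .
$$

Multiply by $\sigma$. ∎

The next lemma is the whole regret analysis. As in the be-the-leader argument (Kalai and Vempala, 2005), the induction hypothesis is applied with the learner's next play as the comparator.

**Lemma 2.** *Algorithm 1 satisfies $\mathrm{Reg}_t(u)\le\psi_t(u)$ for all $0\le t\le T$ and all $u\in\Delta_d$.*

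*Proof.* Since $\sigma_{t,i}^2-\sigma_{t-1,i}^2=3x_{t,i}^2/\Gamma\le24$ and $\sigma_{t-1,i}\ge4$, we have $\sigma_{t,i}\le2\sigma_{t-1,i}$. Therefore

$$
\frac{x_{t,i}^2}{\sigma_{t-1,i}}\le\frac{3x_{t,i}^2}{\sigma_{t,i}+\sigma_{t-1,i}}=\Gamma(\sigma_{t,i}-\sigma_{t-1,i}). \tag{2}
$$

Since $\phi'(a)=\ln a+2\Gamma$, the definition of $w_t$ says that

$$
L_{t-1}+m_t=\lambda_t\mathbf 1-\nabla\psi_{t-1}(w_t). \tag{3}
$$

The claim holds at $t=0$ because $\psi_0\ge0$. If it holds at $t-1$, then for every $u\in\Delta_d$,

$$
\begin{aligned}
\mathrm{Reg}_t(u)
&=\mathrm{Reg}_{t-1}(w_t)+\langle w_t-u,\,L_{t-1}+m_t\rangle+\langle w_t-u,x_t\rangle\\
&\le\psi_{t-1}(w_t)+\langle u-w_t,\nabla\psi_{t-1}(w_t)\rangle+\langle w_t-u,x_t\rangle\\
&=\psi_{t-1}(u)+\sum_i\Big((w_{t,i}-u_i)x_{t,i}-\sigma_{t-1,i}f(u_i,w_{t,i})\Big)\\
&\le\psi_{t-1}(u)+\sum_i\frac{u_i\,x_{t,i}^2}{\sigma_{t-1,i}}\ \le\ \psi_t(u).
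\end{aligned}
$$

The second line uses the hypothesis at $w_t$, Eq. (3), and $\langle w_t-u,\mathbf 1\rangle=0$. The third holds because $\phi(a)$ is $a\ln a$ plus an affine function, so its Bregman divergence is $f$. The last line uses Lemma 1 (as $x_{t,i}\le2\le\sigma_{t-1,i}/2$), and then Eq. (2) with $\Gamma u_i\le\phi(u_i)$. ∎

### 2.1 The impossible tuning bound

It remains to evaluate the regularizer at a vertex.

**Theorem 3.** *If $|\ell_{t,j}-m_{t,j}|\le2$ for all $t$ and $j$, then Algorithm 1 satisfies, simultaneously for all experts $i$,*

$$
\mathrm{Reg}_T(e_i)\le 2\sqrt{3\ln(dT)\sum_{t=1}^T(\ell_{t,i}-m_{t,i})^2}+8\ln(dT)+7 .
$$

*Proof.* We have $\phi(1)=2\Gamma-1+e^{-\Gamma}\le2\Gamma$ and $\phi(0)=\frac1{dT}$. Also $\sigma_{T,j}\le\sqrt{16+24T}\le7T$ for every $j$. By Lemma 2,

$$
\mathrm{Reg}_T(e_i)\le\psi_T(e_i)\le2\Gamma\sigma_{T,i}+7\le 2\sqrt{3\Gamma V_{T,i}}+8\Gamma+7. \qquad∎
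$$

This completes the proof of (1). Two further results of Chen et al. (2021) follow from the same argument.

**Implication 1: predictions that depend on the current loss.** Adding a multiple of $\mathbf 1$ to $m_t$ changes $\lambda_t$ but not $w_t$. As Chen et al. observe for MsMwC, that multiple may therefore be chosen after $\ell_t$ is revealed. For losses in $[-1,1]$, the choice $m_t=\ell_{t,1}\mathbf 1$ gives regret $O(\Gamma)$ against expert 1, in the spirit of Sani et al. (2014). The choice $m_t=\langle w_t,\ell_t\rangle\mathbf 1$ gives a bound in terms of $\sum_t\langle w_t-e_i,\ell_t\rangle^2$, as in Gaillard et al. (2014).

**Implication 2: multiple scales without a master.** Suppose instead that $|x_{t,i}|\le2c_i$ for known $c_i>0$, and let $c_{\min}=\min_i c_i$. In coordinate $i$ of the algorithm and the regularizer, replace $16$ by $16c_i^2$ and $\Gamma$ by $\Gamma_i=\ln(dTc_i/c_{\min})$. We still have $\sigma_{t,i}\le2\sigma_{t-1,i}$ and $x_{t,i}\le\sigma_{t-1,i}/2$, so the proof of Lemma 2 goes through unchanged. Each $j\ne i$ contributes $\sigma_{T,j}e^{-\Gamma_j}\le7c_{\min}/d$ to $\psi_T(e_i)$. Hence

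$$
\mathrm{Reg}_T(e_i)\le2\sqrt{3\Gamma_iV_{T,i}}+8c_i\Gamma_i+7c_{\min}.
$$

Chen et al. (2021, §3.2) obtain this multi-scale bound using a master over a family of base algorithms.

**The role of the offset.** With a common learning rate, normalization would erase the offset. With individual rates, it adds $2\Gamma\sigma_{t-1,i}$ to the cumulative loss of expert $i$, so each expert is handicapped by essentially the regret bound promised against it. This does the job of the correction terms of Steinhardt and Liang (2014) and Chen et al. (2021). Some such offset is necessary: Appendix A shows that (1) fails if the factor $e^{-2\Gamma}$ is replaced by the usual prior weight $1/d$.

**Related analyses.** FTRL with a time-varying weighted entropy is used by Pérez-Ortiz and Koolen (2022) for multi-scale problems, and by Moulin et al. (2025) and Shibukawa and Ito (2026) for heavy-tailed losses. These are the closest algorithms to ours that we know, though they aim at different guarantees. Letting the growth of a regularizer absorb the second-order terms is an idea from unconstrained parameter-free learning (McMahan and Orabona, 2014; Jacobsen and Cutkosky, 2022). Our observation is that on the simplex it needs only an entropy with $\phi(a)\ge\Gamma a$, $\phi(1)=O(\Gamma)$, and $\phi(0)$ negligible.

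## 3 Application to the Original Algorithm

We now prove the theorem of Chen et al. (2021, §2.1) for their own algorithm. Let $\Omega=\{w\in\Delta_d: w_i\ge\frac1{dT}\text{ for all }i\}$ and

$$
\eta_{t,i}=\min\Big\{\sqrt{\Gamma/V_{t-1,i}},\ \tfrac1{64}\Big\},\qquad a_{t,i}=32\eta_{t,i}x_{t,i}^2,\qquad D_t(u,w)=\sum_i\frac{f(u_i,w_i)}{\eta_{t,i}},
$$

with $\Gamma/0=\infty$. Starting from $w_1'=\frac1d\mathbf 1$, MsMwC plays $w_t$ and computes $w'_{t+1}$ by

$$
w_t=\arg\min_{w\in\Omega}\ \langle w,m_t\rangle+D_t(w,w_t'),\qquad
w_{t+1}'=\arg\min_{w\in\Omega}\ \langle w,\ell_t+a_t\rangle+D_t(w,w_t').
$$

In the original analysis, the negative term is weighted by $w_t$ and the cost of changing the rates is weighted by $w'_{t+1}$. The stability lemma is needed to compare the two. Lemma 1 puts the negative term at $w'_{t+1}$ from the start.

**Theorem 4** (Chen et al., 2021). *If $|\ell_{t,j}|\le1$ and $|m_{t,j}|\le1$ for all $t$ and $j$, then MsMwC with the parameters above satisfies (1).*

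*Proof.* Fix $u\in\Omega$ and a round $t$, and write $v=w'_{t+1}$. Both objectives have Bregman divergence $D_t$. By first-order optimality, the value of either objective at $y\in\Omega$ exceeds its value at its minimizer $z$ by at least $D_t(y,z)$. Taking $(y,z)=(v,w_t)$ and $(y,z)=(u,v)$, and using $D_t(w_t,w_t')\ge0$, gives

$$
\begin{aligned}
\langle w_t-v,m_t\rangle&\le D_t(v,w_t')-D_t(v,w_t),\\
\langle v-u,\ell_t+a_t\rangle&\le D_t(u,w_t')-D_t(u,v)-D_t(v,w_t').
\end{aligned}
$$

Lemma 1 with $\sigma=1/\eta_{t,i}\geq 64$ gives $\langle w_t-v,x_t\rangle\le D_t(v,w_t)+\sum_iv_i\eta_{t,i}x_{t,i}^2$. Adding these three inequalities,

$$
\langle w_t-u,\ell_t\rangle\le D_t(u,w_t')-D_t(u,v)+\sum_i(32u_i-31v_i)\,\eta_{t,i}x_{t,i}^2. \tag{4}
$$

Next, $0\le\eta_{t+1,i}^{-2}-\eta_{t,i}^{-2}\le x_{t,i}^2/\Gamma$, so $0\le\eta_{t+1,i}^{-1}-\eta_{t,i}^{-1}\le\eta_{t,i}x_{t,i}^2/(2\Gamma)$. Since $v_i\ge e^{-\Gamma}$, we also have $f(u_i,v_i)\le\Gamma u_i+v_i\le2\Gamma(u_i+v_i)$. Hence

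$$
D_{t+1}(u,v)-D_t(u,v)\le\sum_i(u_i+v_i)\,\eta_{t,i}x_{t,i}^2. \tag{5}
$$

Add (4) and (5), drop the terms $-30v_i\eta_{t,i}x_{t,i}^2$, and sum over $t$. The divergences telescope, leaving

$$
\mathrm{Reg}_T(u)\le D_1(u,w_1')+33\sum_ju_j\sum_t\eta_{t,j}x_{t,j}^2\le64\ln d+66\sum_ju_j\sqrt{3\Gamma V_{T,j}}.
$$

For the last step, $\sigma_{t-1,j}^2=16+3V_{t-1,j}/\Gamma\le4\eta_{t,j}^{-2}$, so Eq. (2) gives $\sum_t\eta_{t,j}x_{t,j}^2\le2\Gamma(\sigma_{T,j}-4)\le2\sqrt{3\Gamma V_{T,j}}$.

Finally, take $u=(1-\frac1T)e_i+\frac1{dT}\mathbf 1\in\Omega$. Since $\mathrm{Reg}_T(e_i)\le\mathrm{Reg}_T(u)+2$ and $V_{T,j}\le4T$,

$$
\mathrm{Reg}_T(e_i)\le64\ln d+66\sqrt{3\Gamma}\,\big(\sqrt{V_{T,i}}+2\big)+2=O\big(\Gamma+\sqrt{\Gamma V_{T,i}}\big). \qquad∎
$$

## 4 Discussions and Open Problems

In the proof of Theorem 3, the $\ln T$ in $\Gamma$ serves only to make the other experts' contribution $e^{-\Gamma}\sum_{j\ne i}\sigma_{T,j}$ a constant. Using their master algorithm, Chen et al. (2021) also prove bounds with a KL divergence to a prior, switching bounds, and bounds for unknown loss ranges and online linear optimization. We have not reproved these extensions. It would be interesting to know whether the KL bound follows from the induction of Lemma 2 with a different regularizer and no grid of learning rates.

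## Appendix A: Omitted Details for Section 2

This example supports the remark on the offset and is not used in any proof. Let $d=2$, let $T$ be even, and take $m_t=0$, $\ell_{t,1}=0$, and $\ell_{t,2}=(-1)^t$. Then (1) requires $\mathrm{Reg}_T(e_1)=O(\ln T)$. Run Algorithm 1 with $e^{-2\Gamma}$ replaced by $1/2$.

In an odd round, $L_{t-1}=0$, so $w_t=(\frac12,\frac12)$ and the learner's loss is $-\frac12$. In an even round, $L_{t-1}=(0,-1)$. Write $w_t=(\frac12-\delta,\frac12+\delta)$, so that the loss is $\frac12+\delta$, and let $\sigma=\sigma_{t-1,2}\ge4$. Eliminating $\lambda_t$ gives

$$
\sigma\ln(1+2\delta)-4\ln(1-2\delta)=1 .
$$

Thus $\delta>0$ and $\sigma\ln\frac{1+2\delta}{1-2\delta}\ge1$, which yields $\delta\ge\frac12\tanh\frac1{2\sigma}\ge\frac1{8\sigma}$. Summing over the $T/2$ pairs of rounds,

$$
\mathrm{Reg}_T(e_1)\ge\frac{T}{16\sqrt{16+3T/\Gamma}}=\Omega\big(\sqrt{T\ln T}\big).
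$$
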